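# The Exact Range of Validity of the ν-Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ν-Support Vector machines, the parameter ν is meant to be the limiting fraction of both Support Vectors and errors. For regression, this is known when the conditional distribution of the targets is continuous. We remove that assumption and determine exactly when the property holds. Our setting is a class of analytic kernels which includes the Gaussian and the inverse multiquadrics, with inputs that have a density of bounded support.

For arbitrary nonconstant targets, the property holds if and only if $\nu\ge\nu_*$, where the explicit threshold $\nu_*$ depends only on the atoms at the two extreme target values. For noise-free data, for instance, $\nu_*=0$. In classification, $\nu_*$ is twice the Bayes risk. Below this value, the asymptotic claim of Schölkopf, Smola, Williamson and Bartlett is false.

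## 1 Introduction

Let $(x_1,y_1),(x_2,y_2),\ldots$ be drawn independently from a distribution $P$ on $\mathbf R^d\times\mathbf R$, and write $P_\ell$ for the average over the first $\ell$ examples. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. Given $C>0$ and $0<\nu<1$, the ν-Support Vector regression algorithm (**ν-SVR**) of Schölkopf et al. (1998) minimizes

$$\frac12\|f\|^2+C\Big(\nu\varepsilon+P_\ell\big(|y-f(x)-b|-\varepsilon\big)_+\Big) \tag{1}$$

over $f\in\mathcal H$, $b\in\mathbf R$ and $\varepsilon\ge0$. Their main result, Proposition 1, places ν between the fraction of errors and the fraction of Support Vectors (SVs) whenever the solution has $\varepsilon>0$. It adds that both fractions converge to ν almost surely if $P(y|x)$ is continuous. We call this convergence the **ν-property**. Their Proposition 12 asserts the same for classification with a nonconstant analytic kernel, provided that the class distributions have no discrete component and the resulting margin parameter is positive.

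Later results of this kind also rely on continuous targets. Examples are the quantile property of Takeuchi et al. (2006) and the two-sided coverage bounds of Gibbs et al. (2023) for their unrandomized procedure. Chang and Lin (2001, 2002) described the useful range of ν on a fixed sample. Steinwart (2003) showed that, as far as the risk is concerned, ν should slightly exceed twice the Bayes risk. For the standard machines with slowly vanishing regularization, Steinwart (2004) and Steinwart and Christmann (2008) obtained the asymptotic fraction of SVs by comparison with the population solution.

Such a comparison cannot decide the ν-property when the population tube carries mass on its edges. This happens with ratings, counts, censored measurements, class labels and noise-free data. A positive fraction of the sample then lies arbitrarily *close* to the fitted edges, and one has to find out how much of it lies *exactly* on them. To our knowledge, this question has not been answered.

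We show that the answer depends on how fast the fitted function converges. Unless the convergence is exponentially fast in $\ell^{1/d}$, the remaining fluctuation breaks almost all ties. Gaps in a random sample prevent such fast convergence, with one exception, which we identify and in which the ν-property fails.

The result is stated in section 2. Sections 3 and 4 supply the facts needed about kernels and about random samples. The two directions are proved in sections 5 and 6, and section 7 carries them over to classification. A discussion closes the paper.

## 2 A Threshold for ν-SV Regression

We assume that the input distribution $P_X$ has a density $q$ with bounded support. After a shift and a rescaling, the support lies in $Q=[-\frac12,\frac12]^d$. Of the targets we assume only that they are not almost surely constant. The kernel, $C$ and ν do not depend on $\ell$.

We write $\|\cdot\|_\infty$ for the supremum norm on $Q$, $|E|$ for the Lebesgue measure of $E\subset\mathbf R^d$, and $\Pi_D$ for the polynomials of total degree at most $D$. Throughout, $n=\ell^{1/d}$ and $\kappa^2=\sup_Qk(x,x)$. The word **eventually** means "almost surely, for all sufficiently large $\ell$".

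**Definition 1 (Regular analytic kernels)** *A continuous kernel on $Q$ is regular analytic if, for $\Psi(D)=D$ or $\Psi(D)=D\log D$, there are $a,A,c>0$ such that for all large $D$:*

*(K1) for each $f\in\mathcal H$ with $\|f\|\le1$, some $p\in\Pi_D$ has $\|f-p\|_\infty\le e^{-a\Psi(D)}$;*

*(K2) for each $p\in\Pi_D$ with $\|p\|_\infty\le1$, some $f\in\mathcal H$ has $\|f\|\le e^{A\Psi(D)}$ and $\|f-p\|_\infty\le e^{-c\Psi(D)}$.*

Gaussian and inverse multiquadric kernels of any width qualify (section 3). By (K2), $\mathcal H$ is dense in $C(Q)$, so the Gram matrix is almost surely nonsingular.

Put $u=b+\varepsilon$, $v=b-\varepsilon$ and $r_i=y_i-f(x_i)$. Divided by $C$, the objective (1) becomes

$$F_\ell(f,u,v)=\frac{\|f\|^2}{2C}+\frac\nu2(u-v)+P_\ell\big[(r-u)_++(v-r)_+\big]. \tag{2}$$

The constraint $u\ge v$ can be dropped. Indeed, at an unconstrained minimum at most $\nu\ell/2$ residuals exceed $u$ and at most $\nu\ell/2$ are below $v$, which forces $u\ge v$. The optimality conditions provide multipliers $\alpha_i^\pm\in[0,1]$ with

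$$P_\ell\,\alpha^\pm=\frac\nu2,\qquad 1_{\{r_i>u\}}\le\alpha_i^+\le1_{\{r_i\ge u\}},\qquad 1_{\{r_i<v\}}\le\alpha_i^-\le1_{\{r_i\le v\}}. \tag{3}$$

With $\beta_i=\alpha_i^+-\alpha_i^-$, the optimal function $f_\ell$ satisfies

$$\langle f_\ell,g\rangle=C\,P_\ell[\beta g]\qquad(g\in\mathcal H). \tag{4}$$

In particular, $\|f_\ell\|\le C\kappa$. The multipliers solve the dual problem

$$\text{maximize } P_\ell[\beta y]-\frac C2\big\|P_\ell[\beta\,k(x,\cdot)]\big\|^2\quad\text{subject to }\alpha_i^\pm\in[0,1],\ P_\ell\,\alpha^\pm=\frac\nu2. \tag{5}$$

Both $f_\ell$ and β are unique. If $(u,v)$ is not, our statements hold for every choice.

A point is an **error** if $r_i\notin[v,u]$, an **edge point** if $r_i\in\{u,v\}$, and an **SV** if $\beta_i\ne0$. An SV is **free** if $|\beta_i|<1$, in which case it is an edge point. We denote the four fractions by $\mathrm{Err}_\ell$, $\mathrm{Edge}_\ell$, $\mathrm{SV}_\ell$ and $\mathrm{Free}_\ell$. By (3),

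$$\nu\text{ and }\mathrm{SV}_\ell\text{ both lie in }[\mathrm{Err}_\ell,\ \mathrm{Err}_\ell+\mathrm{Edge}_\ell]. \tag{6}$$

Let $y_+$ and $y_-$ be the essential supremum and infimum of $y$, possibly infinite, and let $w_\pm(x)=P(y=y_\pm\mid x)$. The threshold is

$$\nu_*=2\int\min\{w_+(x),w_-(x)\}\,dP_X(x)\in[0,1]. \tag{7}$$

Write Ent for the binary entropy and KL for the binary relative entropy, with natural logarithms. For $\nu<\nu_*$, define $\varphi_0\in(0,\frac12)$ by

$$\mathrm{Ent}(\varphi_0)=\mathrm{KL}(\nu/2\,\|\,\nu_*/2).$$

**Proposition 2** *Let the kernel be regular analytic, and let $C>0$ and $0<\nu<1$. Then $\varepsilon>0$ eventually, and the following hold with probability 1.*

*(i) If $\nu\ge\nu_*$, then $\sup_tP_\ell\{r=t\}\to0$. Consequently, $\mathrm{Err}_\ell\to\nu$ and $\mathrm{SV}_\ell\to\nu$.*

*(ii) If $\nu<\nu_*$, then $\liminf\mathrm{SV}_\ell>\nu$.*

*(iii) If $\nu<\nu_*$ and the kernel is Gaussian, then*
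$$\liminf\,(\mathrm{SV}_\ell-\mathrm{Err}_\ell)\ \ge\ \liminf\mathrm{Free}_\ell\ \ge\ \min\{\nu,\varphi_0\}.$$

The threshold vanishes unless *both* extreme values are atoms, and unless both can occur at the same inputs. The ν-property therefore holds for all $0<\nu<1$ if the targets are continuous, if they are unbounded (as Poisson counts are), or if they are continuous measurements censored on one side. It also holds for $y=g(x)$, with any measurable $g$ that is not almost surely constant. No moment condition is involved, and atoms between the two extremes play no role.

## 3 Regular Analytic Kernels

We use three standard facts about $p\in\Pi_D$.

**(P1)** For $D\ge1$, the absolute values of the coefficients of $p$ sum to at most $e^{c_dD}\|p\|_\infty$, where $c_d$ depends only on $d$. This follows by expanding $p$ in Chebyshev polynomials.

**(P2)** If $E$ is a measurable subset of a convex body $S\subset\mathbf R^d$, then $\sup_S|p|\le(4d|S|/|E|)^D\sup_E|p|$. This is the Remez inequality of Brudnyi and Ganzburg (1973).

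**(P3)** The sets $\{p>0\}$ have VC dimension $\dim\Pi_D$. If $\dim\Pi_D\le\varphi\ell$ with $\varphi\le\frac12$, they therefore cut out at most $e^{\ell\,\mathrm{Ent}(\varphi)}$ subsets of the sample. Moreover, for any deterministic sequence $D=D_\ell$, almost surely
$$\sup_{p\in\Pi_D,\ \tau\ge0}\big|(P_\ell-P_X)\{|p|\le\tau\}\big|\le c_0\sqrt{\dim\Pi_D/\ell}+o(1),$$
with an absolute constant $c_0$. These statements follow from Sauer's lemma, the chaining bound for VC classes and the bounded differences inequality (Devroye and Lugosi, 2001).

**Example 3 (Gaussian kernels)** *The kernel $\exp(-|x-x'|^2/(2\sigma^2))$ is regular analytic with $\Psi(D)=D\log D$, for any $0<a<\frac12<A$.*

**Proof** Put $g_\sigma(x)=e^{-|x|^2/(2\sigma^2)}$. In multi-index notation, the elements of $\mathcal H$ are the functions $f=g_\sigma\sum_jc_jx^j$ with $\|f\|^2=\sum_jc_j^2\sigma^{2|j|}j!<\infty$. By Cauchy–Schwarz, they are entire and satisfy $|f(z)|\le\|f\|e^{|z|^2/\sigma^2}$. Apply Cauchy's estimate to $t\mapsto f(tx)$ on the circle $|t|=\sqrt D$. It shows that the Taylor polynomial of degree $D$ has error at most $\|f\|e^{O(D)}D^{-D/2}$ on $Q$. This gives (K1).

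For (K2), take $0<\delta<2A-1$, and let $T$ be the Taylor polynomial of $1/g_\sigma$ of degree $\lfloor\delta D\rfloor$. The same estimate gives $\|g_\sigma T-1\|_\infty\le e^{O(D)}D^{-\delta D/2}$. By (P1), the function $f=g_\sigma Tp$ has norm at most $e^{O(D)}D^{(1+\delta)D/2}$. ∎

**Example 4 (Inverse multiquadrics)** *Suppose that $k$ is translation invariant, and that its spectral density satisfies $\hat k(\omega)\ge b_0e^{-b_1|\omega|}$ and $\int\hat k(\omega)e^{b_2|\omega|}d\omega<\infty$, where $b_0,b_1,b_2>0$. Then $k$ is regular analytic with $\Psi(D)=D$. This covers $(1+|x-x'|^2/\sigma^2)^{-\lambda}$ for every $\lambda>0$, whose spectral density is a multiple of $|\omega|^{\lambda-d/2}K_{\lambda-d/2}(\sigma|\omega|)$, with $K$ the modified Bessel function.*

**Proof** By Cauchy–Schwarz, the functions in the unit ball are holomorphic and uniformly bounded on $\{|\mathrm{Im}\,z|<b_2/2\}$. Their Chebyshev expansions on $Q$ thus converge at a uniform geometric rate, which is (K1).

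For (K2), take
$$f(x)=p(x)\,e^{-D|x|^2}\sum_{j\le LD}\frac{(D|x|^2)^j}{j!}.$$
For a large constant $L=L(d)$, the Poisson tail bound gives $\|f-p\|_\infty\le e^{-D}$. By (P1), $|f(x+iy)|\le e^{O(D)}(1+|x|)^{O(D)}e^{-D|x|^2}$ for $|y|\le b_1$. The integral of this bound over $x\in\mathbf R^d$ is at most $e^{O(D)}$. A shift of the contour gives $|\hat f(\omega)|\le e^{O(D)-b_1|\omega|}$, so $\|f\|^2\le\mathrm{const}\cdot\int|\hat f|^2/\hat k\le e^{O(D)}$. ∎

The next lemma is a form of the known propagation of smallness for analytic functions (Vessella, 1999). We include a proof for convenience.

**Lemma 5** *For each $\eta>0$ there are $B,\chi>0$ with the following property. If $\|h\|\le1$, $t\in\mathbf R$, $0<\tau\le1$ and $|\{x\in Q:|h(x)-t|\le\tau\}|\ge\eta$, then $\|h-t\|_\infty\le B\tau^\chi$.*

**Proof** The hypothesis gives $\|h-t\|_\infty\le2\kappa+1$. By (K1) and Bernstein's bound on the growth of polynomials, the telescoping series of polynomial approximants of $h$ converges on a fixed complex neighbourhood of $Q$, with a bound independent of $h$.

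Partition $Q$ into cubes of a small side δ. For such a cube $S$, let $S^*$ be the box formed by $S$ and its neighbours in $Q$. On $S^*$, a Taylor polynomial of degree $j$ approximates $h-t$ within $B_0(B_0\delta)^j$, where $B_0$ depends only on the kernel. Put $L=4d\,3^d/\eta$, and fix δ with $B_0\delta\le L^{-2}$.

Suppose that $|h-t|\le\tau$ on a fraction at least η of $S$. Choose $j$ with $L^j\le\tau^{-1/2}<L^{j+1}$. Then (P2) gives
$$\sup_{S^*}|h-t|\le L^j\big(\tau+B_0L^{-2j}\big)+B_0L^{-2j}\le B_1\sqrt\tau .$$
If we take $B_1\ge2\kappa+1$, the final bound also holds for $\tau>1$.

Some cube satisfies the supposition. Its neighbours then satisfy it with $B_1\sqrt\tau$ in place of τ. After at most $1/\delta$ steps, all of $Q$ is covered. ∎

## 4 Holes and Isolated Points

We first identify the limit of $f_\ell$. The argument is standard and uses only the continuity of $k$.

**Lemma 6** *There are a deterministic $f_*\in\mathcal H$ and a measurable $\theta:Q\to[-1,1]$ such that $\|f_\ell-f_*\|\to0$ almost surely, $\int\theta\,dP_X=0$, and $\langle f_*,g\rangle=C\int\theta g\,dP_X$ for all $g\in\mathcal H$.*

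**Proof** Choose $B$ with $P(|y|>B-C\kappa^2)<\nu/2$. By (3), eventually $u,v\in[-B,B]$. Consider the convex set $\{\|f\|\le C\kappa\}\times[-B,B]^2$, which is compact for the supremum norm. After subtraction of $|y_i|$, the summands in (2) are bounded and Lipschitz on this set. The shifted objective therefore converges uniformly on it, almost surely, to its expectation $F$.

Let $(f_*,u_*,v_*)$ minimize $F$ over the set. Strong convexity in $f$ gives $F(f,u,v)-\min F\ge\|f-f_*\|^2/(2C)$. Hence $f_\ell\to f_*$.

Since $P_\ell\beta=0$, passing to the limit in (4) gives $|\langle f_*,g\rangle|\le C\int|g+t|\,dP_X$ for every constant $t$. The functional $g+t\mapsto\langle f_*,g\rangle/C$ is thus well defined on $\mathcal H+\mathbf R\subset L^1(P_X)$ and has norm at most 1. The Hahn–Banach theorem yields θ. ∎

Combining Lemma 6 with (4) and (K2), we obtain, for large $D$ and all $p\in\Pi_D$ with $\|p\|_\infty\le1$,

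$$\Big|P_\ell[\beta p]-\int\theta p\,dP_X\Big|\le C^{-1}e^{A\Psi(D)}\|f_\ell-f_*\|+2e^{-c\Psi(D)}. \tag{8}$$

We apply this to polynomials of Fejér type that are concentrated at the scale of the sample spacing. For odd $m$, let $T_m$ be the Chebyshev polynomial of degree $m$, and put
$$N_m(z)=\prod_{j=1}^d\Big(\frac{T_m(z_j)}{mz_j}\Big)^2,\qquad V(z)=\prod_{j=1}^d\min\{1,z_j^{-2}\}.$$
Then $N_m\in\Pi_{2dm}$ and $N_m(0)=1$. Since $|T_m(t)|=|\sin(m\arcsin t)|$, we have $0\le N_m(z)\le V(mz)$ on $[-1,1]^d$, and $N_m(z/m)\to\prod_j(\sin z_j/z_j)^2$. As $V$ is integrable, the usual approximate identity argument gives, for $g\in L^1(Q)$,

$$m^d\int_QN_m(x-\cdot)\,g(x)\,dx\ \to\ \pi^dg\quad\text{in }L^1(Q). \tag{9}$$

For each rational $\gamma>0$, fix odd integers $m=m_\ell\sim\gamma n$. Define
$$W(z)=\sum_{j\le\ell}V(m(x_j-z)),\qquad W_i=\sum_{j\le\ell,\ j\ne i}V(m(x_j-x_i)).$$
We call $z\in Q$ a **hole** if $W(z)\le\frac14$, and we call the $i$th point **isolated** if $W_i\le\frac14$. Both are plentiful, however small γ is.

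**Lemma 7** *Fix γ, a set $G\subset Q$ with $|G|>0$, and a set $M\subset Q\times\mathbf R$ with $P(M)>0$. There is a $c_1>0$ such that, eventually, the holes in $G$ have measure at least $c_1$, and at least $c_1\ell$ isolated points lie in $M$.*

**Proof** For $t\ge1$, let $\Lambda(t)=\int_{\mathbf R^d}(1-e^{-tV})$. By dominated convergence, $\Lambda(t)=o(t)$ as $t\to\infty$. Shrink $M$ so that $q$ is bounded on it. The law of $x$ given $M$ then has a density bounded by some $B$. Put
$$U=\sum_{i\le\ell}1_M(x_i,y_i)\,e^{-tW_i}.$$
The function $\lambda(z)=\int(1-e^{-tV(m(x-z))})\,dP_X(x)$ has Lebesgue integral $m^{-d}\Lambda(t)$. By Jensen's inequality,
$$\frac{\mathbf EU}{\ell}=\int_M(1-\lambda(x))^{\ell-1}dP\ \ge\ P(M)\,e^{-B\gamma^{-d}\Lambda(t)}-o(1).$$
Fix $t$ so large that the main term on the right exceeds $e^{-t/4}$.

Inserting a point $x$ into a sample changes $U$ by at most $1+t\sum_ie^{-tW_i}V(m(x-x_i))$. Partition space into cubes of side $1/m$. If a cube contains $j\ge1$ sample points, their weights $e^{-tW_i}$ sum to at most $je^{-t(j-1)}\le1$. The suprema of $V(m(x-\cdot))$ over the cubes have a sum bounded in terms of $d$. So inserting, deleting or replacing one point changes $U$ by $O(1)$.

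The bounded differences inequality and the Borel–Cantelli lemma now give $(U-\mathbf EU)/\ell\to0$ almost surely. The points that are not isolated contribute at most $\ell e^{-t/4}$ to $U$. This proves the second claim.

For the first, use $U'=\ell\int_Ge^{-tW(z)}dz$. Its differences are at most $2\ell tm^{-d}\int V=O(1)$. Jensen's inequality gives $\mathbf EU'/\ell\ge|G|\exp(-\gamma^{-d}\Lambda(t)/|G|)-o(1)$, and we conclude in the same way. ∎

We shall use Lemma 7 and the law of large numbers only for countably many deterministic choices. They may therefore be applied along subsequences which depend on the sample.

**Lemma 8** *The following holds almost surely. Suppose that, for some $\delta>0$, we have $\|f_\ell-f_*\|\le e^{-\delta\Psi(n)}$ along a subsequence. Then $\theta=0$ $P_X$-almost everywhere, and $f_*=0$. Moreover, for every sufficiently small rational γ, all isolated points have $|\beta_i|\le\frac12$ far enough along the subsequence.*

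**Proof** Let $2dA\gamma<\delta$. Since $\Psi(2dm)\sim2d\gamma\Psi(n)$ and $\Psi(n)/\log\ell\to\infty$, inequality (8) gives, along the subsequence,

$$\sup_{z\in Q}\Big|\sum_i\beta_iN_m(x_i-z)-\ell\int N_m(x-z)\,\theta(x)q(x)\,dx\Big|\to0. \tag{10}$$

Suppose that $G=\{|\theta q|\ge\eta\}$ has positive measure for some $\eta>0$. Choose γ so small that also $(\pi/\gamma)^d\eta>2$. By (9), the second term in (10) exceeds 1 in absolute value on all of $G$ except a set of vanishing measure. By Lemma 7, it does so at some hole. At a hole, however, the first term is at most $\frac14$ in absolute value. This contradicts (10), so $\theta q=0$ and $f_*=0$.

If the $i$th point is isolated, taking $z=x_i$ in (10) now gives $|\beta_i|\le\frac14+o(1)$, uniformly in $i$. ∎

## 5 At and Above the Threshold

From here on, we attach to each example the label
$$s=1_{\{y=y_+\}}-1_{\{y=y_-\}}\in\{-1,0,1\}.$$

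**Lemma 9** *If $\nu\ge\nu_*$, then for every $\delta>0$, eventually $\|f_\ell-f_*\|>e^{-\delta\Psi(n)}$.*

**Proof** Otherwise Lemma 8 applies along a subsequence, to which we restrict all limits. Thus $f_\ell\to0$ in $\mathcal H$ and uniformly, and isolated points have $|\beta_i|\le\frac12$.

Suppose that $P(y=y_+)<\nu/2$. Choose $t<t'<y_+$ with $P(y>t)<\nu/2$. At least $\nu\ell/2$ residuals are at least $u$, so $u\le t+\|f_\ell\|_\infty$ for large $\ell$. Every point with $y_i>t'$ is then an error and has $\beta_i=1$. By Lemma 7 some of these points are isolated, a contradiction. The same argument applies to $y_-$. Hence both $y_+$ and $y_-$ are atoms of mass at least $\nu/2$.

Fix $t<y_+$. For large $\ell$, every point with $y_i\le t$ has a smaller residual than every point with $y_i=y_+$. If one of the former has $\alpha_i^+>0$, then all of the latter have $\alpha_i^+=1$. Therefore
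$$P_\ell[\alpha^+1_{\{y\le t\}}]\le\big(\nu/2-P_\ell\{y=y_+\}\big)_+\to0.$$
Letting $t\uparrow y_+$ gives $P_\ell[\alpha^+1_{\{s\ne1\}}]\to0$. Likewise, $P_\ell[\alpha^-1_{\{s\ne-1\}}]\to0$. It follows that

$$P_\ell[s\beta]\to\nu,\qquad P_\ell[|\beta|1_{\{s=0\}}]\to0. \tag{11}$$

Let $g(x)=1$ where $w_+(x)\ge w_-(x)$, and $g(x)=-1$ elsewhere. By (4), $P_\ell[\beta h]\to0$ for each $h\in\mathcal H$. Approximating $g$ in $L^1(P_X)$ by such functions gives $P_\ell[\beta g]\to0$. The set $M=\{s=-g(x)\}$ has probability $\nu_*/2$, and (11) yields
$$\nu=\lim P_\ell[(s-g)\beta]\le2\liminf P_\ell[|\beta|1_M].$$

If $\nu_*=0$, the right side vanishes, which is impossible. If $\nu_*>0$, then at least $c_1\ell$ points of $M$ are isolated and have $|\beta_i|\le\frac12$. The right side is then at most $\nu_*-c_1$, which contradicts $\nu\ge\nu_*$. ∎

**Proof of Proposition 2, ad (i):** Put $h_\ell=f_\ell-f_*$. We first show that

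$$\sup_tP_\ell\{h_\ell(x)=t\}\to0. \tag{12}$$

Both β and θ have mean zero. Hence, for every constant $t$,
$$\|h_\ell\|^2=C\Big(P_\ell[\beta(h_\ell-t)]-\int\theta\,(h_\ell-t)\,dP_X\Big)\le2C\|h_\ell-t\|_\infty .$$
By Lemma 9, the unit vector $h=h_\ell/\|h_\ell\|$ is eventually defined, and

$$\inf_t\|h-t\|_\infty\ge\frac{\|h_\ell\|}{2C}\ge e^{-o(\Psi(n))}. \tag{13}$$

Fix $\eta>0$, and put $D=\lfloor\eta n\rfloor$ and $\tau=e^{-a\Psi(D)}$. Let $p\in\Pi_D$ approximate $h$ as in (K1). Within $Q$,
$$\{h=t\}\subset\{|p-t|\le\tau\}\subset\{|h-t|\le2\tau\}.$$
Every fixed positive power of τ is of smaller order than the right side of (13). By Lemma 5, the Lebesgue measure of the last set therefore tends to zero, uniformly in $t$. By absolute continuity, so does its $P_X$-measure. By (P3), the empirical measure of the middle set is at most $c_0\eta^{d/2}+o(1)$. Letting $\eta\to0$ proves (12).

Now let $\xi=y-f_*(x)$, so that $r_i=\xi_i-h_\ell(x_i)$. Given $\eta>0$, let $E$ be the finite set of atoms of ξ with mass at least η. Every sufficiently short interval, with $E$ removed, has probability at most $2\eta$ under the law of ξ. Since $\|h_\ell\|_\infty\to0$, the Glivenko–Cantelli theorem gives
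$$\sup_tP_\ell\{r=t\}\le\#E\cdot\sup_tP_\ell\{h_\ell(x)=t\}+2\eta+o(1).$$

By (12), the left side tends to zero. In particular $\mathrm{Edge}_\ell\to0$, and (6) gives the two limits. Finally, $\varepsilon=0$ would imply $1=\mathrm{Err}_\ell+\mathrm{Edge}_\ell\le\nu+o(1)$. So $\varepsilon>0$ eventually. ∎

If $P(y|x)$ is continuous, then $E$ is empty and (12) is not needed. The last step then uses only Lemma 6, and it recovers the original regression statement for every continuous kernel on a compact input space.

## 6 Below the Threshold

Let $\nu<\nu_*$. Then $y_\pm$ are finite, and each has mass greater than $\nu/2$. We show that the machine is forced to overfit the labels $s_i$, which it can do only with a function of very small norm.

Put
$$\rho=\tfrac12\big((y_+-u)+(v-y_-)\big),\qquad g=f_\ell-\tfrac12\big((y_+-u)-(v-y_-)\big).$$
Then

$$r_i-u=\rho-g(x_i)\ \text{ if }s_i=1,\qquad v-r_i=\rho+g(x_i)\ \text{ if }s_i=-1. \tag{14}$$

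Comparing the solution with the candidate $(0,y_+,y_-)$ in (2) gives

$$\frac{\|f_\ell\|^2}{2C}+P_\ell\big[|s|(\rho-sg)_+\big]\le\nu\rho. \tag{15}$$

**Lemma 10** *Let $D=D_\ell$ be deterministic, with $\dim\Pi_D/\ell\to\varphi\in(0,\varphi_0)$. There is a constant $B$ such that eventually $\|f_\ell\|\le Be^{-a\Psi(D)}$. Moreover, eventually $\varepsilon>0$, $P_\ell|\beta|=\nu$ and $\rho>0$.*

**Proof** Choose $0<\eta<\nu_*-\nu$ such that $K=\mathrm{KL}((\nu+\eta)/2\,\|\,\nu_*/2)$ exceeds $\mathrm{Ent}(\varphi)$. Put $B=2C/\eta$.

Suppose that $\|f_\ell\|>Be^{-a\Psi(D)}$. By (15), $\rho\ge\|f_\ell\|^2/(2C)$, so $\|f_\ell/\rho\|\le\eta e^{a\Psi(D)}$. By (K1), $g/\rho$ is uniformly within η of some $p\in\Pi_D$. Hence (15) gives $P_\ell[|s|(1-sp)_+]\le\nu+\eta$. For $s=\pm1$, and with $\mathrm{sgn}\,0=-1$,
$$(1-sp)_+\ge\int_{-1}^11_{\{s=-\mathrm{sgn}(p-t)\}}\,dt.$$
So some $t$ satisfies $P_\ell\{s=-\mathrm{sgn}(p-t)\}\le(\nu+\eta)/2$.

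Condition on the entire sequence of inputs. By (P3), $\Pi_D$ produces at most $e^{\ell\,\mathrm{Ent}(\varphi)+o(\ell)}$ sign patterns $(e_i)$. For a fixed pattern, the events $\{s_i=-e_i\}$ are independent. Their probabilities are at least $\min\{w_+(x_i),w_-(x_i)\}$, and the average of these numbers tends to $\nu_*/2$. By Theorem 1 of Hoeffding (1963), the probability that at most $(\nu+\eta)\ell/2$ of the events occur is at most $e^{-K\ell+o(\ell)}$. The union bound is summable in $\ell$, which proves the first claim.

Since $f_\ell\to0$ and both extreme atoms have mass above $\nu/2$, (3) gives $u\to y_+$ and $v\to y_-$. So eventually $\varepsilon>0$. In that case $|\beta_i|=\alpha_i^++\alpha_i^-$, and $P_\ell|\beta|=\nu$. As the Gram matrix is nonsingular, $f_\ell\ne0$, and (15) gives $\rho>0$. ∎

**Proof of Proposition 2, ad (ii):** By Lemmas 10 and 8, there is a γ for which, eventually, all isolated points have $|\beta_i|\le\frac12$. We show that many of them are nevertheless SVs, by a compression argument in the manner of Littlestone and Warmuth (1986).

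Choose $c_2>0$ such that $G=\{\min(w_+,w_-)\ge c_2\}$ has positive probability. Let $I$ be the set of indices of the isolated points with $x_i\in G$. It depends only on the inputs, and eventually $\#I\ge c_1\ell$. We condition on the inputs.

For a fixed $Z\subset I$, solve (5) under the additional constraints $\alpha_i^\pm=0$ for $i\in Z$, provided these are feasible. Let $f^Z$ be the resulting function. It is unique, and it does not depend on the targets indexed by $Z$.

Suppose that $\varepsilon>0$, that $\rho>0$, and that $Z$ contains no SV. Then $\alpha_i^\pm=0$ on $Z$. Hence $f_\ell=f^Z$, and $v\le r_i\le u$ on $Z$. By (14), $s_ig(x_i)\ge\rho>0$ for all $i\in Z$ with $s_i\ne0$. Thresholding $f^Z$ at a suitable level therefore gives a sign pattern $(e_i)$ with $s_i\ne-e_i$ for all $i\in Z$.

Given the targets outside $Z$, thresholding $f^Z$ yields at most $\ell+1$ patterns. Each has the property just described with probability at most $(1-c_2)^{\#Z}$. For $0<\eta<\frac12$, summing over all $Z$ with $\#Z\ge(1-\eta)\#I$ gives a probability of at most
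$$(\ell+1)\exp\big(\#I\cdot[\mathrm{Ent}(\eta)-c_2(1-\eta)]\big).$$
This is summable in $\ell$ if η is small. So eventually $I$ contains at least $\eta\,\#I$ SVs, and
$$\mathrm{SV}_\ell-\nu=P_\ell\big[(1-|\beta|)1_{\{\beta\ne0\}}\big]\ge\eta c_1/2. \qquad∎$$

**Ad (iii):** The coefficients satisfy many linear equations to very high accuracy, and we show that this takes about one free coefficient per equation. The proof combines a net with a small ball estimate, as is common in the study of random matrices (Rudelson and Vershynin, 2008).

*The equations.* Fix $0<\varphi_1<\varphi_2<\min\{\nu,\varphi_0\}$ and $\nu'\in(\varphi_2,\nu)$. Put $j=\lfloor\varphi_2\ell\rfloor$, and let $D$ be minimal with $\dim\Pi_{D-1}\ge j$. Choose $\lambda>1$ with $\lambda^d\varphi_2<\varphi_0$. By Example 3, we may assume $a\lambda>A$.

Let $\mu_1,\ldots,\mu_j$ be distinct monomials in $\Pi_{D-1}$. Let $\tilde\mu_t\in\Pi_D$ be the antiderivative of $\mu_t$ in the first coordinate which vanishes where that coordinate is zero. Then $\|\tilde\mu_t\|_\infty\le1$. Apply Lemma 10 with degree $\lfloor\lambda D\rfloor$, and then (8) with degree $D$ and $\theta=0$. For some $c'>0$, we obtain eventually

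$$\Big|\sum_i\beta_i\tilde\mu_t(x_i)\Big|\le\tau:=D^{-c'D},\qquad t=1,\ldots,j. \tag{16}$$

*Good index sets.* Put $\zeta=(\varphi_2-\varphi_1)/(2\varphi_2)$. Call a set $J$ of $j$ indices good if $q(x_i)\le D$ for $i\in J$, and
$$\big|\det(\mu_t(x_i))_{t\le j,\,i\in J}\big|\ge\tau^{\zeta j}.$$
We claim that eventually every set of at least $\nu'\ell$ indices contains a good set.

Scan a fixed such set in order, until $j$ points have been accepted. Suppose that $t<j$ points have been accepted so far, and form their determinant with $\mu_1,\ldots,\mu_t$ (equal to 1 if $t=0$). Adjoining a candidate $x$ and the monomial $\mu_{t+1}$ multiplies this determinant by a polynomial $p(x)$ in $\Pi_D$, whose coefficient at $\mu_{t+1}$ is 1. Accept the candidate if $|p(x)|\ge\tau^\zeta$ and $q(x)\le D$.

By (P1) and (P2), the set $\{x\in Q:|p(x)|<\tau^\zeta\}$ has measure at most $4de^{c_d}D^{-c'\zeta}$. The conditional probability of a rejection is therefore bounded by a deterministic $\omega_\ell\to0$. The scan fails only if there are at least $(\nu'-\varphi_2)\ell$ rejections. So the probability that it fails for some index set is at most $4^\ell\omega_\ell^{(\nu'-\varphi_2)\ell}$. This is summable, which proves the claim.

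*The net.* Suppose that (16) and the claim hold, that $P_\ell|\beta|=\nu$, and that at most $\varphi_1\ell$ SVs are free. At least $\nu\ell-1$ indices have $|\beta_i|\ge1/\ell$, so for large $\ell$ these contain a good set $J$. Round each free coefficient away from zero to a multiple of $\tau/\ell$. The resulting vector $\beta'$ has $|\beta_i'|\ge1/\ell$ on $J$, and it satisfies (16) with $2\tau$ in place of τ. All other coefficients lie in $\{-1,0,1\}$. Thus $(\beta',J)$ belongs to a deterministic family of size at most
$$e^{O(\ell\log\ell)}\,\tau^{-\varphi_1\ell}.$$

*The small ball estimate.* Fix a pair in this family. We bound the probability that $J$ is good and that $\beta'$ satisfies (16) with $2\tau$. Where $J$ is good, the joint density of $(x_i)_{i\in J}$ is at most $D^j$.

Hold all variables fixed except the first coordinates of these $j$ points. The $j$ sums $\sum_i\beta_i'\tilde\mu_t(x_i)$ define a polynomial map of those coordinates, with components of degree at most $D$. Its Jacobian is $\det(\mu_t(x_i))\prod_{i\in J}\beta'_i$, which has absolute value at least $\tau^{\zeta j}\ell^{-j}$ where $J$ is good. By Bézout's theorem, each value has at most $D^j$ nonsingular preimages. The area formula and Fubini's theorem bound the probability by
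$$D^{2j}(4\tau)^j\,\ell^j\,\tau^{-\zeta j}.$$

The sum over the family is at most $e^{O(\ell\log\ell)}\tau^{(\varphi_2-\varphi_1)\ell/2-1}$. Since $D$ is of order $\ell^{1/d}$, we have $\log(1/\tau)/\log\ell\to\infty$, and this bound is summable. So eventually $\mathrm{Free}_\ell>\varphi_1$. Let $\varphi_1$ increase to $\min\{\nu,\varphi_0\}$. As errors are SVs that are not free, (iii) follows. ∎

## 7 ν-SV Classification

Now let $y\in\{\pm1\}$. The classification algorithm (**ν-SVC**) minimizes
$$\tfrac12\|f\|^2-\nu\rho+P_\ell\big(\rho-y(f(x)+b)\big)_+$$
over $f$, $b$ and $\rho\ge0$. A **margin error** is a point with $y_i(f(x_i)+b)<\rho$. We take $0<\nu<2\min\{P(y=1),P(y=-1)\}$, so that the dual is eventually feasible. Let $R$ denote the Bayes risk. Then (7) reads $\nu_*=2R$.

**Proposition 11** *Let the inputs be as in section 2, and let the kernel be regular analytic. Then ν-SVC eventually has $\rho>0$, and the following hold with probability 1.*

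*(i) If $\nu\ge2R$, the fractions of SVs and of margin errors both tend to ν.*

*(ii) If $\nu<2R$, the lower limit of the fraction of SVs is strictly greater than ν.*

*(iii) If $\nu<2R$ and the kernel is Gaussian, the lower limit of the fraction of SVs lying exactly on the margin is at least $\min\{\nu,\varphi_0\}$, where $\mathrm{Ent}(\varphi_0)=\mathrm{KL}(\nu/2\,\|\,R)$.*

**Proof** We realize classification as regression on the labels, an idea due to Pontil et al. (1999) for the standard machines.

The dual of ν-SVC minimizes $\|P_\ell[\alpha y\,k(x,\cdot)]\|^2$ subject to $\alpha_i\in[0,1]$, $P_\ell[\alpha y]=0$ and $P_\ell\alpha\ge\nu$. Its minimizer is unique, and scaling shows that $P_\ell\alpha=\nu$. The primal solution $f=P_\ell[\alpha y\,k(x,\cdot)]$ is therefore nonzero. Since the optimal primal value is at most 0, it follows that $\rho>0$.

Run ν-SVR on the same data with $C<\kappa^{-2}$. Then $\|f_\ell\|_\infty<1$, so $r_i$ has the sign of $y_i$. Eventually each class has more than $\nu\ell/2$ points, which gives $u>0>v$ and $\beta_i=y_i|\beta_i|$. Thus $|\beta|$ is feasible for the ν-SVC dual, with $P_\ell|\beta|=\nu$.

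Conversely, every feasible α with $P_\ell\alpha=\nu$ gives a feasible point $\alpha_i^\pm=\alpha_i1_{\{y_i=\pm1\}}$ of (5), at which the linear term equals ν. Hence $|\beta|$ solves the ν-SVC dual, and $f_\ell=Cf$.

The two machines thus have the same SVs and the same free SVs, so (ii) and (iii) follow from Proposition 2. The regression residuals of the points on the margin take at most two values. If $\nu\ge2R$, these points form a vanishing fraction by Proposition 2(i). Margin errors have $\alpha_i=1$, and points beyond the margin have $\alpha_i=0$. This gives (i). ∎

Part (ii) contradicts Proposition 12(iii) of Schölkopf et al. (1998), whose hypotheses are all met. Their argument needs $P(|f(x)+t|<\gamma)$ to become small *uniformly* in $f$ as $\gamma\to0$. This fails near $f=0$, and by Lemma 10 the solution converges to exactly that point. For a concrete case, take a Gaussian kernel, labels given by independent fair coins, and $\nu=0.2$. Then $\varphi_0>0.12$. In every dimension and for every kernel width, more than 12% of the sample eventually lies exactly on the margin.

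## 8 Discussion

For regular analytic kernels, one number decides whether ν has its intended asymptotic meaning, in regression and in classification alike. Continuous targets are only one of many ways to make this number zero. In classification, it is the same value $2R$ that Steinwart (2003) singled out by considering the risk. Choosing ν below it does not deliver the requested sparsity.

Analyticity alone would not suffice for Proposition 2. Take the linear kernel, $x$ uniform on $[-\frac12,\frac12]$, and $y=x\pm1$ with an independent fair sign, so that $\nu_*=0$. Let $\alpha^-$ be constant on the lower line. Let $\alpha^+$ be affine in $x$ on the upper line, with its slope chosen so that $CP_\ell[\beta x]=1$. Normalize both as in (3). The slope tends to $24/C$, so for $C>12/\min\{\nu,1-\nu\}$ these multipliers eventually lie in $[0,1]$. They certify the solution $f(x)=x$, $u=1$, $v=-1$, which has no errors at all.

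Several questions remain open. Below the threshold, we have shown that the fraction of SVs stays above ν, but we have not determined its limit or that of the fraction of errors. Above the threshold, the proof gives no rate of convergence. We have also not treated inputs of unbounded support, or a constant $C$ that grows with the sample size.

## References

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

C.-C. Chang and C.-J. Lin. Training ν-support vector classifiers: theory and algorithms. *Neural Computation*, 13, 2001.

C.-C. Chang and C.-J. Lin. Training ν-support vector regression: theory and algorithms. *Neural Computation*, 14, 2002.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

I. Gibbs, J. J. Cherian, and E. J. Candès. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.

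W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

M. Pontil, R. Rifkin, and T. Evgeniou. From regression to classification in support vector machines. In *European Symposium on Artificial Neural Networks*, 1999.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218, 2008.

B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. NeuroCOLT2 Technical Report NC2-TR-1998-031, 1998. Journal version in *Neural Computation*, 12, 2000. Proposition numbers refer to the report.

I. Steinwart. On the optimal parameter choice for ν-support vector machines. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25, 2003.

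I. Steinwart. Sparseness of support vector machines—some asymptotically sharp bounds. In *Advances in Neural Information Processing Systems 16*, 2004.

I. Steinwart and A. Christmann. Sparsity of SVMs that use the ε-insensitive loss. In *Advances in Neural Information Processing Systems 21*, 2008.

I. Takeuchi, Q. V. Le, T. D. Sears, and A. J. Smola. Nonparametric quantile estimation. *Journal of Machine Learning Research*, 7, 2006.

S. Vessella. A continuous dependence result in the analytic continuation problem. *Forum Mathematicum*, 11, 1999.
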